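# Step by Step: Large Learning Rates Prevent Memorization Along the SGD Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact minimizer of the denoising score matching risk makes a diffusion model reproduce its training data. For one-dimensional data and two-layer ReLU networks, Wu, Marion, Biau and Boyer (2025) bounded from below the excess risk of local minima that are linearly stable for a learning rate $\eta\gtrsim\sigma^2$, where $\sigma$ is the noise level. Their bound is of order $\sigma^{20}$. In the same model, we bound the excess risk of the iterates of stochastic gradient descent (SGD) themselves, with no linearization and no convergence assumption. If $\sigma^{4-\varepsilon}\le\eta\le\sigma^{1+\varepsilon}$, then with high probability every iterate over a stretched-exponential horizon has excess risk at least $(1-o(1))\sigma^{-2}$. The exponent $4$ and the leading term $\sigma^{-2}$ are both optimal. This theorem allows widths up to a small power of $1/\sigma$. A second theorem covers all widths and all $\eta\in[\sigma^{3-\varepsilon},1]$, as long as the risk has not blown up. We also show that the last steps of the sampler cannot collapse onto the training points.

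## 1 Introduction

Diffusion models generate data by reversing a noising process. The drift of the reversed process involves a score function, which is learned by denoising score matching (Hyvärinen, 2005; Vincent, 2011). On a finite sample, the best solution of this learning problem is the *empirical optimal score* $s^\star$, and sampling with it returns the training points (Li et al., 2024). A model can therefore produce new data only if something keeps it away from $s^\star$.

Wu et al. (2025) identified the learning rate as one such mechanism. They consider $n$ real data points with minimum spacing $\Delta$, scaled by $\mu$ and perturbed by Gaussian noise of variance $\sigma^2$. The score is a two-layer ReLU network whose outer weights are bounded by some $W\gtrsim\sigma^{-6}$. Their main theorem states that, for small $\sigma$ and $\eta>2^{12}\sigma^2/(\mu n^2\Delta)$, every linearly stable local minimum $\theta^\star$ of the risk $\mathcal R_n$ satisfies
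$$\mathcal R_n(\theta^\star)-\mathcal R_n(s^\star)>\frac{\pi n^5\mu^3\Delta^3}{2^{36}e^{1/2}W^4\sigma^4}.$$

Two questions remain. First, the right-hand side is $O(\sigma^{20})$, while the zero function has excess risk about $\sigma^{-2}$. The bound is thus compatible with almost perfect memorization. Second, the theorem concerns a linearization of SGD around a minimum. With a constant step, SGD need not converge, and it could visit memorizing networks without settling there. Marion and Wu (2026) pose the description of the intermediate iterates as an open problem.

**Contributions.** We address both questions by analyzing the exact SGD recursion.

**Theorem 1 (informal).** *Fix the sample, the width and the batch size, and let $\eta=\sigma^k$ with $1<k<4$. Start SGD from any parameters bounded by $\sigma^{-1/2}$. There is $\gamma>0$ such that, with probability tending to one as $\sigma\to0$, each of the first $\exp(\sigma^{-\gamma})$ iterates has excess risk at least $(1-o(1))\sigma^{-2}$. The statement is false for every $k>4$.*

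The lower bound thus rises from $\sigma^{20}$ to $\sigma^{-2}$, and the required learning rate drops from $\sigma^2$ to nearly $\sigma^4$. The conclusion holds for all checkpoints at once, including the one with the smallest training risk.

The formal statements are Theorem 7 and Proposition 8. Unlike the theorem of Wu et al., Theorem 7 restricts the width and requires $\eta\ll\sigma$. Theorem 9 treats arbitrary widths and learning rates up to $1$, until the risk blows up. Corollary 10 concerns the generated samples. Sections 3 and 4 give the setting, Section 5 controls the iterates, and Section 6 contains the main results.

## 2 Related work

**Stability of minima.** Linear stability bounds the curvature of the risk at a minimum in terms of $1/\eta$ (Wu et al., 2018). For shallow ReLU networks this forces the learned function to be regular, in one dimension (Mulayoff et al., 2021; Qiao et al., 2024) and in several (Nacson et al., 2023; Liang et al., 2025). Wu et al. (2025) brought this method to score matching. Theirs is the closest work to ours and, to our knowledge, contains the best published bound for this model. These results take a curvature bound at the point under study as their input. We assume none.

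**Memorization and training dynamics.** Bonnaire et al. (2025) and Favero et al. (2025) explain the absence of memorization by early stopping. Our horizon exceeds every power of $1/\sigma$, whereas a smaller learning rate can start to memorize in polynomial time. Farghly et al. (2025) prove generalization bounds for SGD with clipping and weight decay, using decaying steps or a Gaussian approximation of the gradient noise. Athreya et al. (2026) discuss step size and memorization in an abstract stochastic approximation model. Baptista et al. (2025) relate memorization to the blow-up of the score at small noise, which is the phenomenon we control.

**Regularization by label noise.** Several of our ideas come from this literature. Noise in the targets is known to act as a penalty on the weights (Blanc et al., 2020; HaoChen et al., 2021; Damian et al., 2021) and to deactivate neurons (Cornacchia et al., 2021; Chen et al., 2023). The second-order contraction in Proposition 5 rests on the same algebra as the catapult model of Lewkowycz et al. (2020). Score matching has an additional difficulty: the noise in the target also perturbs the input, so a steep network can cancel it. We must show that SGD does not reach such networks.

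## 3 Denoising score matching in brief

**Risk and empirical optimal score.** Fix a sample $x_1<\dots<x_n$ with $n\ge2$ and minimum spacing $\Delta$. Let $\sigma\in(0,1)$ and $\mu\in[\mu_0,1]$, where $\mu_0>0$ is fixed. Put $y_i=\mu x_i$ and $D=1+\max_i|x_i|$. With $\xi\sim\mathcal N(0,1)$, the risk is
$$\mathcal R_n(s)=\frac1n\sum_{i=1}^n\mathbb E\Big[\big(s(y_i+\sigma\xi)+\xi/\sigma\big)^2\Big].\tag{1}$$
Its minimizer $s^\star$ over measurable functions is the score of the mixture $\frac1n\sum_i\mathcal N(y_i,\sigma^2)$. At diffusion time $t$, one has $\mu=e^{-t}$ and $\sigma^2=1-e^{-2t}$.

**Memorization requires steep scores.** Near each $y_i$, the slope of $s^\star$ is close to $-\sigma^{-2}$. A much flatter function gains almost nothing over the zero function, whose risk is $\sigma^{-2}$.

**Lemma 2.** *If $s$ is $L$-Lipschitz, each of the $n$ expectations in (1) is at least $\sigma^{-2}-2L$. Moreover, $\mathcal R_n(s^\star)\le1$ for small $\sigma$.*

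Proofs are in the Appendix, except for that of Theorem 7.

## 4 Network class and training algorithm

**Model.** Write $\langle f\rangle=\frac1m\sum_{\ell=1}^mf_\ell$ for an average over the $m$ neurons, and let $\phi(z)=z_+$. The network of Wu et al. (2025) is
$$s_\theta(y)=\langle a\,\phi(vy+b)\rangle,\qquad\theta=(a_\ell,b_\ell)_{\ell\le m},$$
with fixed inner weights $v_\ell\in\{\pm1\}$. We impose no box constraint on the $a_\ell$. In Theorem 7 they stay below $\sigma^{-2}$, so a box of size $W\gtrsim\sigma^{-6}$ would never be reached.

**Training.** Each step independently draws indices $I_1,\dots,I_B$ uniformly, with or without replacement, and independent standard Gaussians $\xi_1,\dots,\xi_B$. Let $Y_k=y_{I_k}+\sigma\xi_k$. SGD makes a gradient step of size $m\eta$ on $\frac1B\sum_k(s_\theta(Y_k)+\xi_k/\sigma)^2$. Summing over the batch instead of averaging only multiplies $\eta$ by $B$. Each neuron is updated by
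$$a^+=a-\sum_ku_k\,\phi(vY_k+b),\qquad b^+=b-a\sum_ku_k\mathbf 1\{vY_k+b>0\},\tag{2}$$
where $u_k=\frac{2\eta}B\big(s_\theta(Y_k)+\xi_k/\sigma\big)$. Sample $k$ *activates* the neuron if $vY_k+b>0$. With $h=2\eta/(B\sigma)$, we have
$$\partial u_k/\partial\xi_k=h\big(1+\sigma^2s_\theta'(Y_k)\big)\ge h/2\qquad\text{wherever }|s'_\theta|\le1/(2\sigma^2).\tag{3}$$

Step $j$ maps $\theta_j$ to $\theta_{j+1}$. We write $s_j=s_{\theta_j}$, and $\mathbb P_j,\mathbb E_j$ for conditioning on the steps before $j$. The initialization is deterministic; a random one is handled by conditioning. Constants $C$, and the meaning of "large" and "small", depend only on the sample, $\mu_0$ and $B$, unless stated otherwise.

**Tame steps, dead neurons and zones.** Let $N$ be large with $\sigma N\le1$, and let $J=\lfloor e^N\rfloor$. A step is *tame* if $\max_k|\xi_k|\le N$. This fails with probability at most $\delta_N=2Be^{-N^2/2}$. Let $\Omega$ be the event that the first $J$ steps are tame, so that $\mathbb P(\Omega^c)\le J\delta_N\le e^{-N}$. The samples of a tame step lie in
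$$\mathcal I=[y_1-\sigma N,\,y_n+\sigma N]\subset[-D,D].$$

For a given neuron, put $\bar y=\max_ivy_i$. The neuron is *dead* if $b\le-\bar y-\sigma N$, and *alive* otherwise. Tame steps do not move dead neurons. Just above the dead region we place a *zone* $Z$ of length at most $w$, which is of one of two types:
$$\text{narrow: }Z=(-\bar y-\sigma N,\,-\bar y+\sigma N],\ w=2\sigma N;\qquad\text{wide: }Z=(-\bar y-\sigma N,\,D],\ w=2D.$$

## 5 Regularity of the iterates

Squaring the first update in (2) gives
$$\langle(a^+)^2\rangle-\langle a^2\rangle=-2\sum_ku_ks_\theta(Y_k)+\Big\langle\Big(\sum_ku_k\phi(vY_k+b)\Big)^2\Big\rangle.\tag{4}$$
The first term contains $-\frac{4\eta}B\sum_ks_\theta(Y_k)^2$. A neuron with a large outer weight makes the output fluctuate, and through this term the fluctuations shrink the weights. There are two obstacles. Such a neuron might be activated only rarely, and large biases might make the last term of (4) dominate.

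The first obstacle is removed by the next result. A neuron with a large weight moves its bias by large random jumps, so it is much more likely to jump over its zone and die than to land inside.

**Proposition 3.** *Fix a type of zone. Let $\tau\le J$ be a stopping time and $\bar u$ a constant such that, for every $j<\tau$:*

- *(a) steps $0,\dots,j-1$ are tame;*
- *(b) $s_j$ is $1/(2\sigma^2)$-Lipschitz on $\mathcal I$;*
- *(c) $\sum_k|u_k|\le\bar u$ for every tame outcome of step $j$;*
- *(d) if the zones are narrow, $\bar u\max_\ell|a_{\ell,j}|+2\sigma N\le\mu\Delta$.*

*Then the trajectory $(a_j,b_j)$ of each neuron satisfies*
$$\mathbb E\Big[\mathbf 1_\Omega\max_{j\le\tau}|a_j|\mathbf 1\{b_j\in Z\}\Big]\le|a_0|+CN\Big((1+\bar u^2)\frac wh+\bar u\Big).$$

For the rest of this section, $N$ is a large integer and we assume
$$m\le N,\qquad N^{1000}\sigma^4\le\eta\le N^{-1000}\sigma,\qquad|a_{\ell,0}|,|b_{\ell,0}|\le\sigma^{-1/2}\ \text{ for all }\ell.\tag{H}$$
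The powers of $N$ are not optimized. If $h\ge N^8\sqrt\eta$, we use wide zones and set $A=N^{-3}\eta^{-1/2}$. Otherwise we use narrow zones and set $A=N^{-11}\eta^{-1/2}$. Define
$$\kappa=N^{-60},\quad S=DNA+N/\sigma,\quad c_\ell=(b_\ell-D)_+,\quad P=\eta\langle c^2\rangle,\quad V=\langle a^2\mathbf 1\{\text{alive}\}\rangle.$$
A parameter $\theta$ is *good* if:

- (G1) $V\le2A^2$ and $\max_\ell|a_\ell|\le NA$;
- (G2) $|s_\theta(0)|\le2S$;
- (G3) $P\le\kappa$;
- (G4) every neuron with $b\in Z$ has $|a|<A/2$.

Let $\tau$ be the first $j$ such that $j=J$, or $\theta_j$ is not good, or step $j-1$ is not tame. Under (H), $\theta_0$ is good, so $\tau\ge1$. The next three statements show that none of the four conditions is likely to fail at time $\tau$.

**Lemma 4.** *On $\Omega$, $\theta_\tau$ satisfies (G2). Moreover, $\mathbb P(\Omega,\ \theta_\tau\text{ violates (G4)})\le CN^{-3}$.*

**Proposition 5.** $\mathbb P(\Omega,\ \theta_\tau\text{ violates (G3)})\le e^{-N}$.

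This removes the second obstacle. Over a suitable time window, the first-order changes of $P$ nearly cancel, and the remaining second-order effect is a contraction. Identity (4) then controls the outer weights.

**Proposition 6.** $\mathbb P(\Omega,\ \theta_\tau\text{ violates (G1)})\le e^{-N}$.

## 6 Implicit regularization along the trajectory

**Theorem 7.** *There is $N_0$, depending only on the sample, $\mu_0$ and $B$, such that the following holds for every integer $N\ge N_0$. Under (H), with probability at least $1-1/N$, simultaneously for all $j\le e^N$, we have $\max_\ell|a_{\ell,j}|\le\eta^{-1/2}$ and*
$$\mathcal R_n(\theta_j)-\mathcal R_n(s^\star)\ \ge\ \frac1{\sigma^2}-\frac3{\sqrt\eta}\ \ge\ \frac{1-3N^{-500}}{\sigma^2}.$$

*Proof.* By Lemma 4 and Propositions 5 and 6, outside an event of probability $CN^{-3}+3e^{-N}\le1/N$, the event $\Omega$ holds and $\theta_\tau$ is good. This forces $\tau=J$, so $\theta_0,\dots,\theta_J$ are all good. By (G1), their outer weights are at most $NA\le\eta^{-1/2}$, and each $s_j$ is $\eta^{-1/2}$-Lipschitz. Condition (H) implies $\sigma^3\le N^{-2000}$, so Lemma 2 applies. The excess risk is therefore at least $\sigma^{-2}-2\eta^{-1/2}-1$. We conclude with $1\le\eta^{-1/2}\le N^{-500}\sigma^{-2}$. ∎

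For $\sigma^{4-\varepsilon}\le\eta\le\sigma^{1+\varepsilon}$ one can take $N=\lfloor\sigma^{-\varepsilon/1000}\rfloor$, which gives the first claim of Theorem 1. The choice $N=\lceil\log^2(1/\sigma)\rceil$ reaches $\eta=\sigma^4$ up to logarithmic factors, still with a superpolynomial horizon.

The leading term $\sigma^{-2}$ cannot be increased, because the zero network is an admissible initialization. The exponent $4$ cannot be increased either.

**Proposition 8.** *There is an absolute constant $\rho_*>0$ such that the following holds. Fix $k>4$ and any width, let $\eta=\sigma^k$, and initialize every neuron at $v=1$, $a=-\sigma^{-1/2}$, $b=\sigma-y_n$. With probability tending to one as $\sigma\to0$, some $j\le\lceil\sigma^{-k-2}\log(1/\sigma)\rceil$ satisfies*
$$\mathcal R_n(\theta_j)\le\Big(1-\frac{\rho_*}{2n}\Big)\frac1{\sigma^2}.$$

In this example, the network acquires a constant fraction of the slope of $s^\star$ at the last data point.

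We turn to arbitrary widths and larger learning rates. When $\eta\gg\sigma$, the multipliers $u_k$ in (2) are typically much larger than one, and training may blow up. The next theorem shows that SGD does not memorize before it blows up.

**Theorem 9.** *Let $\varepsilon\in(0,1/2]$. There is $\sigma_0>0$, depending only on $\varepsilon$, the sample, $\mu_0$ and $B$, such that the following holds for $\sigma\le\sigma_0$ and every width $m$. Assume $\sigma^{3-\varepsilon}\le\eta\le1$ and $\langle|a_0|\rangle\le1/\sigma$. Let $j_*$ be the first $j$ with $\mathcal R_n(\theta_j)>\sigma^{-3+\varepsilon}$. With probability at least $1-\sigma^{\varepsilon/5}$, every $j<j_*$ with $j\le\exp(\sigma^{-\varepsilon/4})$ satisfies*
$$\mathcal R_n(\theta_j)-\mathcal R_n(s^\star)\ge\frac{1-7\sigma^{\varepsilon/2}}{\sigma^2}.$$

At time $j_*$, the risk exceeds that of the zero network by the diverging factor $\sigma^{-1+\varepsilon}$.

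Finally, the Lipschitz bound in Theorem 7 controls the generated distribution. Fix $r\in(0,1)$, and let $t_k=(1-r)^kt_0$, $\mu_k=e^{-t_k}$ and $\sigma_k^2=1-e^{-2t_k}$. With one network $s^{(k)}$ per noise level and independent standard Gaussians $G_k$, the last steps of the discretized backward diffusion are
$$X_{k+1}=X_k+rt_k\big(X_k+2s^{(k)}(X_k)\big)+\sqrt{2rt_k}\,G_k.$$

**Corollary 10.** *Fix $\varepsilon\in(0,1)$, $r$ and $m$, and let $t_0$ be small enough in terms of these, the sample and $B$. Train each $s^{(k)}$ from parameters bounded by $\sigma_k^{-1/2}$, with a learning rate in $[\sigma_k^{4-\varepsilon},\sigma_k^{1+\varepsilon}]$, for at most $\exp\lfloor\sigma_k^{-\varepsilon/1000}\rfloor$ steps. With probability at least $1-C_{\varepsilon,r}t_0^{\varepsilon/2000}$, the trained sampler has the following property. If $X_0$ has a density bounded by $\bar p$, then every $X_K$ has a density bounded by $2\bar p$. In particular,*
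$$\mathbb P\big(\min_i|X_K-x_i|\le\delta\big)\le4n\bar p\,\delta\qquad\text{for all }K\text{ and all }\delta>0.$$

However small the final noise level, these steps can at most double the largest value of the density at time $t_0$.

## 7 Conclusion

In the model of Wu et al. (2025), a large learning rate keeps the actual SGD iterates, to leading order, at least as far from the empirical optimal score as the zero function is. The critical learning rate for this property is $\sigma^{4+o(1)}$.

The results have limits. They are asymptotic in $\sigma$, with constants far from practical values. They describe SGD from moderate initializations, so they say nothing about minima that it does not reach, or about noiseless gradient descent. It remains open whether the blow-up condition in Theorem 9 can be removed. Higher dimensions are also open, since Lemma 4 and Proposition 5 use the order of the real line.

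# Appendix

Appendix A collects one-step estimates under (H). Appendix B proves the results of the main text. Appendix C contains two standard probabilistic lemmas.

## A Auxiliary estimates

**Scales.** Assume (H) and let $\omega=N^2\max(\sqrt\eta,h)$. For large $N$,
$$\omega\le N^{-498},\qquad\sigma^{-1/2}\le N^{-489}A,\qquad N^3A\le N^{-500}\sigma^{-2},\qquad\eta\sigma^{-2}\le N^{-1978}A^2,\tag{5}$$
$$hA\ge N^{488}\sigma,\qquad h^2\ge N^{490}\omega^3.\tag{6}$$
All but the last follow directly from (H) and $N^{-11}\le A\sqrt\eta\le N^{-3}$. For the last, $h^2/\omega^3$ equals $1/(N^6h)$ if $h\ge\sqrt\eta$, and $4\sqrt\eta/(B^2\sigma^2N^6)$ otherwise. We then use $h\le2N^{-1000}$ and $\sqrt\eta\ge N^{500}\sigma^2$. By the choice of $A$, we also have $hA\ge N^5$ for wide zones and $hA<N^{-3}$ for narrow zones.

**One tame step from a good parameter.** The function $s_\theta$ is $NA$-Lipschitz on $\mathbb R$, so (3) holds everywhere. By (G2),
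$$\sum_k|u_k|\le\bar u:=6\eta S=6D\eta NA+3BNh\le\omega.\tag{7}$$
For $|y|\le D$ we have $\phi(vy+b)\le c+2D$, and (G3) gives $c\le\sqrt{m\kappa/\eta}\le N^{-18}A$. Hence, for $|y|\le D$,
$$\begin{gathered}\phi(vy+b)\le A/2,\qquad|a^+-a|\le\bar uA,\qquad|b^+-b|\le\bar uNA,\\ \phi(vy+b^+)\le A,\qquad\langle\phi(vy+b)^2\rangle\le3\kappa/\eta.\end{gathered}\tag{8}$$

The next proposition makes precise the claim that large weights make the output fluctuate.

**Proposition 11.** *Suppose that $\theta_j$ is good and $V_j\ge A^2$. With $\mathbb P_j$-probability at least $1/(10n)$, step $j$ is tame and one of the following holds:*

- *(i) $\max_i|s_{j+1}(y_i)|\ge hA^2/N^3$;*
- *(ii) an alive neuron with $|a_j|\ge A$ dies;*
- *(iii) $\theta_{j+1}$ violates (G4).*

*Proof.* Some alive neuron $\ell$ has $|a_\ell|\ge A$. By (G4) its bias is above its zone, so $v_\ell y_*+b_\ell>\sigma N$, where $y_*\in\{y_1,y_n\}$ maximizes $v_\ell y_i$. With probability at least $1/(2n)$, we have $y_{I_1}=y_*$ and $|\xi_2|,\dots,|\xi_B|\le N$. Condition on such indices and noises, and regard $F=s_{j+1}(y_*)$ as a function of $\xi_1\in[-1,1]$.

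Write $z^+=vy_*+b^+$ and $\chi=\mathbf 1\{vY_1+b>0\}$. Since $\chi_\ell=1$ throughout, $z_\ell^+$ is monotone in $\xi_1$. Thus $K=\{\xi_1\in[-1,1]:z^+_\ell>0\}$ is an interval. It splits into at most $m+1$ intervals on which all the indicators $\chi$ are constant. On each of them $F$ is Lipschitz and, almost everywhere,
$$F'=-u_1'\big\langle\phi(vY_1+b)\phi(z^+)+a^+a\,\chi\mathbf 1\{z^+>0\}\big\rangle-\sigma u_1\langle v\chi\phi(z^+)\rangle.$$

By (7) and (8), every neuron has $a^+a\ge-(a^+-a)^2/4\ge-\omega^2A^2$, and neuron $\ell$ has $a^+a\ge(1-\omega)A^2$. The first average is therefore at least $A^2/(2N)$. The last term is at most $\sigma A\le N^{-488}hA^2$ in absolute value. With (3), we get $F'\le-hA^2/(5N)$.

It follows that $\{\xi_1\in K:|F|<hA^2/N^3\}$ has length at most $10(m+1)/N^2\le1$. Its complement in $[-1,1]$ has length at least $1$, hence Gaussian measure at least $1/5$. On this complement, either (i) holds or $z^+_\ell\le0$. In the second case, neuron $\ell$ is dead or in its zone, and $|a^+_\ell|\ge A/2$. This gives (ii) or (iii). ∎

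## B Proofs of the main results

### B.1 Proof of Lemma 2

For $Y=y_i+\sigma\xi$, Gaussian integration by parts gives
$$\mathbb E\big[(s(Y)+\xi/\sigma)^2\big]=\sigma^{-2}+\mathbb E\big[s(Y)^2+2s'(Y)\big],\tag{9}$$
which proves the first claim. For the second, let $s(y)=(y_{i(y)}-y)/\sigma^2$, where $y_{i(y)}$ is a point of $\{y_1,\dots,y_n\}$ nearest to $y$. The residual $s(Y)+\xi/\sigma$ is bounded by $2D/\sigma^2$, and it vanishes when $\sigma|\xi|<\mu\Delta/2$. Thus $\mathcal R_n(s^\star)\le\mathcal R_n(s)\le8D^2\sigma^{-4}e^{-\mu^2\Delta^2/(8\sigma^2)}$. ∎

### B.2 Proof of Proposition 3

Put $a_*=16BNw/h$. When analyzing a step $j<\tau$, we replace $s_j$ outside $\mathcal I$ by its values at the endpoints of $\mathcal I$. This changes no tame outcome, and (3) then holds on all of $\mathbb R$.

**Staying in the zone.** Call step $j<\tau$ a *repeat* if it is tame, it activates the neuron, $|a_j|\ge a_*$, and $b_j,b_{j+1}\in Z$.

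Suppose $|a_j|\ge a_*$, and condition on the indices and on all noises except $\xi_k$. Sample $k$ activates the neuron exactly when $\xi_k$ lies in a half-line. On this half-line, $b_{j+1}$ is monotone in $\xi_k$ with slope at least $h|a_j|/2$ in absolute value. The values for which $b_{j+1}\in Z$ thus form a set of length at most $2w/(h|a_j|)$. Lemma 12 and a sum over $k$ give
$$\mathbb P_j(\text{repeat})\le\frac{4BNw}{ha_*}\,\mathbb P_j(\text{activation})=\frac14\,\mathbb P_j(\text{activation}).$$

Summing over the time of the next activation shows that, after any stopping time, the next activating step is a repeat with conditional probability at most $1/4$. Let $L$ be the length of the longest run of repeats in the sequence of activating steps. Then $\mathbb P(L\ge l)\le J4^{-l}$, so $\mathbb EL\le CN$.

**Entering the zone.** Let $j<\tau$ and $b_j>\sup Z$. Call step $j$ an *entry* if it is tame and $b_{j+1}\in Z$, and a *death* if it is tame and $b_{j+1}\le\inf Z$. We claim that, if $|a_j|\ge a_*$,
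$$\mathbb P_j(\text{entry})\le\frac{a_*}{4|a_j|}\big(\mathbb P_j(\text{entry})+\mathbb P_j(\text{death})+\delta_N\big).\tag{10}$$

For wide zones, every sample of a tame step activates the neuron. For narrow zones, an entry is impossible unless $b_j+\bar y\le\sigma N+\bar u|a_j|$. In that case (d) gives $\sigma N<b_j+\bar y\le\mu\Delta-\sigma N$, so a sample of a tame step activates the neuron exactly when $vy_{I_k}=\bar y$. In both cases, on tame steps,
$$b_{j+1}=\tilde b:=b_j-a_j\sum_{k\in\mathcal K}u_k$$
for a set $\mathcal K$ that depends only on the indices.

If $\mathcal K$ is empty, there is no entry. Otherwise pick $k\in\mathcal K$ and condition on everything except $\xi_k$. Then $\tilde b$ is monotone in $\xi_k$ on $\mathbb R$, with slope at least $h|a_j|/2$ in absolute value. Apply Lemma 12 to the half-line $\{\tilde b\le\sup Z\}$. On this half-line the step is an entry, a death, or not tame. This proves (10).

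Rearranging (10) gives $|a_j|\,\mathbb P_j(\text{entry})\le\frac{a_*}2(\mathbb P_j(\text{death})+\delta_N)$. By (a), at most one death occurs before $\tau$. Let $\Sigma$ be the sum of $|a_j|$ over all entries $j<\tau$ with $|a_j|\ge a_*$. Then $\mathbb E\Sigma\le\frac{a_*}2(1+J\delta_N)\le a_*$.

**Conclusion.** At any entry, $b_j\le D+\bar u|a_j|$, so $|a_{j+1}|\le(1+\bar u^2)|a_j|+2D\bar u$. Inside the zone, a tame step changes $a$ by at most $2D\bar u$. During a stay in the zone, all activating steps after the last time at which $|a|<a_*$ are repeats. Therefore, on $\Omega$,
$$\max_{j\le\tau}|a_j|\mathbf 1\{b_j\in Z\}\le|a_0|+(1+\bar u^2)(a_*+\Sigma)+2D\bar u(L+1).$$
Taking expectations finishes the proof. ∎

### B.3 Proof of Lemma 4

Consider a tame step from a good parameter. We have
$$s^+(0)-s(0)=\big\langle a(\phi(b^+)-\phi(b))+(a^+-a)\phi(b^+)\big\rangle.$$
By (8), the absolute value of this change is at most $2\bar uN^2A^2\le12N^{-4}S\le S$. If $s(0)>S$, all the $u_k$ are positive, and by (2) both terms in the average are nonpositive. If $s(0)<-S$, both are nonnegative. In every case $|s^+(0)|\le2S$, which proves the first claim.

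For the second claim, we apply Proposition 3 with $\bar u\le1$ from (7). Conditions (a) to (c) hold. For narrow zones,
$$\bar uNA=6D\eta N^2A^2+3BN^2hA\le C/N,$$
so (d) holds too. For both types of zone, $w/(hA)\le CN^{-5}$. Markov's inequality, a union bound over the neurons and (5) bound the probability in question by
$$\frac{2m}A\Big(\sigma^{-1/2}+CN\Big(\frac wh+1\Big)\Big)\le CN^{-3}.\qquad∎$$

### B.4 Proof of Proposition 5

Let $U_j=\sum_ku_k$ at step $j$. By (3), for $j<\tau$ the condition $|U_j|<h/4$ confines $\xi_1$ to an interval of length at most $1$. It thus has conditional probability at most $1/2$. Outside an event of probability $J2^{-N^2}\le e^{-N}$,
$$\text{any }N^2\text{ consecutive steps before }\tau\text{ include one with }|U_j|\ge h/4.\tag{11}$$
We work on $\Omega$ and assume (11). The rest of the proof is deterministic, and the constants in $O(\cdot)$ are absolute.

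Put $\hat a=\sqrt\eta\,a$, $\hat c=\sqrt\eta\,c$ and $\beta=\langle\hat a\hat c\rangle$, so that $P=\langle\hat c^2\rangle$. Before $\tau$, we have $|\hat a|,\hat c\le1$ and $|U|\le\omega$. Since $|\phi(b)-c|\le D$, we also have $|\beta|\le\eta(2S+DNA)\le\omega$. A neuron with $c>0$ is activated by all samples, and a neuron with $c=0$ has $\phi(vY_k+b)\le2D$. So (2) gives
$$\hat a^+=\hat a-U\hat c+O(\omega^2),\qquad\hat c^+=(\hat c-U\hat a)_+\ \text{ if }\hat c>0,\qquad\hat c^+\le\omega\ \text{ if }\hat c=0.\tag{12}$$
In particular, one step changes $\hat c$ by at most $\omega$, and $P$ by at most $3\omega$.

Let $\vartheta=\omega/\kappa^2$ and $T=\lfloor1/\vartheta\rfloor$. By (5), we have $\vartheta^2\le\omega\le\vartheta$, $T\omega\le\kappa^2$ and $T\ge N^2$.

**Claim.** *Consider $T+1$ consecutive times before $\tau$, relabeled $0,\dots,T$. If $P_0\ge\kappa/4$, then $P_T\le P_0$.*

The claim implies the proposition. Initially $P\le\eta/\sigma\le\kappa/2$, and $P$ changes by at most $3\kappa^2\le\kappa/4$ in $T$ steps. By induction, $P\le\kappa/2$ at all multiples of $T$ before $\tau$. Hence $P_\tau\le\kappa$.

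To prove the claim, let $\Theta_t=\sum_{i<t}U_i$. Let $t_1$ be the first $t\le T$ with $\max_{[0,t]}\Theta-\min_{[0,t]}\Theta\ge\vartheta$, or $t_1=T$ if there is none. Then $|\Theta_t|\le2\vartheta$ on $[0,t_1]$.

**Step 1: expansions on $[0,t_1]$.** For any sequence $f$, summation by parts gives
$$\Big|\sum_{i<t}U_if_i\Big|\le4\vartheta\Big(|f_0|+\sum_{i<t}|f_{i+1}-f_i|\Big).\tag{13}$$
With $f=\hat c$, this and (12) give $\hat a_t-\hat a_0=O(\vartheta)$ for each neuron. Since $T\omega\vartheta\le\omega$, it follows that
$$\hat c_t=\big(\hat c_{t'}-(\Theta_t-\Theta_{t'})\hat a_0\big)_++O(\omega)\qquad\text{if }\hat c_i>0\text{ for all }t'\le i<t.\tag{14}$$

If $\hat c$ vanishes somewhere in $[0,t]$, apply (14) up to its first zero, and from the time following its last zero. This shows that $\hat c_0$ and $\hat c_t$ are both $O(\vartheta)$. Otherwise (14) applies on all of $[0,t]$. In both cases $\hat c_t-\hat c_0=O(\vartheta)$. Returning to (12), we obtain
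$$\hat a_t=\hat a_0-\Theta_t\hat c_0+d_t,\qquad d_0=0,\qquad\sum_{i<t_1}|d_{i+1}-d_i|=O(T\omega\vartheta)=O(\omega).\tag{15}$$

**Step 2: the range of $\Theta$ stays below $\vartheta$.** Suppose that it reaches $\vartheta$ at $t_1$. The relations (12) are invariant under $(U,\hat a)\mapsto(-U,-\hat a)$, so we may assume that $\Theta$ attains its maximum over $[0,t_1]$ at $t_1$. Let $t'$ be a time at which it attains its minimum. We show that every neuron satisfies
$$\hat a_0(\hat c_{t_1}-\hat c_{t'})\le O(\omega).\tag{16}$$

Suppose $\hat a_0\ge0$. If $\hat c$ has no zero in $[t',t_1]$, then (14) gives $\hat c_{t_1}\le\hat c_{t'}+O(\omega)$. If it has one, then either $\hat c_{t_1}=0$, or we apply (14) from the time following the last zero, when $\hat c\le\omega$. Since $\Theta_{t_1}$ is maximal, this gives $\hat c_{t_1}=O(\omega)$.

Suppose $\hat a_0<0$. Let $t$ be the first zero of $\hat c$ in $[t',t_1]$, or $t=t_1$ if there is none. Since $\Theta_{t'}$ is minimal, (14) gives $\hat c_{t_1}\ge\hat c_t\ge\hat c_{t'}-O(\omega)$. This proves (16).

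By Step 1 and (16),
$$\beta_{t_1}-\beta_{t'}=\big\langle\hat a_0(\hat c_{t_1}-\hat c_{t'})+\hat c_0(\hat a_{t_1}-\hat a_{t'})\big\rangle+O(\vartheta^2)\le-\vartheta P_0+O(\omega)\le-\frac\omega{4\kappa}+O(\omega).$$
For large $N$ this contradicts $|\beta|\le\omega$. Hence $t_1=T$.

**Step 3: contraction.** Let $q=\sum_{i<T}U_i^2\le1$, so that $\sum_{i<T}U_i\Theta_i=(\Theta_T^2-q)/2$. If $\hat c$ has no zero in $[0,T]$, then (12), (13) and (15) give
$$\hat c_T-\hat c_0=-\sum_{i<T}U_i\hat a_i=-\Theta_T\hat a_0-\frac q2\,\hat c_0+O(\vartheta^2).$$
Since $\hat c_T-\hat c_0=O(\vartheta)$, we deduce
$$\hat c_T^2-\hat c_0^2=-2\Theta_T\hat a_0\hat c_0-q\hat c_0^2+O(\vartheta^2).$$
This also holds if $\hat c$ has a zero, because all terms are then $O(\vartheta^2)$. Averaging over the neurons and using $|\beta_0|\le\omega$ gives
$$P_T-P_0\le-q\kappa/4+O(\vartheta^2).$$
By (11), $q\ge\lfloor T/N^2\rfloor h^2/16\ge h^2/(64N^2\vartheta)$. By (6),
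$$\frac{q\kappa}{\vartheta^2}\ge\frac{\kappa^7h^2}{64N^2\omega^3}\ge\frac{N^{68}}{64}.$$
Thus $P_T\le P_0$ for large $N$. ∎

### B.5 Proof of Proposition 6

**One step.** Consider a tame step from a good parameter, and let $f_k=s_\theta(y_{I_k})$. Then $s_\theta(Y_k)=f_k+d_k$, where $|d_k|\le\sigma N^2A\le1/\sigma$. In particular, $d_k^2\le N^2A$. Using $(f+d)^2\ge\frac34f^2-3d^2$, we get
$$-2u_ks_\theta(Y_k)\le\frac\eta B\Big(-3f_k^2-\frac{4f_k\xi_k}\sigma+CN^3A\Big).$$
By Cauchy–Schwarz and (8), the last term of (4) is at most
$$\frac{3\kappa B}\eta\sum_ku_k^2\le\frac{12\kappa\eta}B\sum_k\Big(2f_k^2+\frac{8N^2}{\sigma^2}\Big).$$
Dead neurons do not move, and dying neurons leave the average that defines $V$. So (4) and (5) yield
$$V^+-V\le\frac\eta BM-\frac\eta Bf_1^2-\big\langle(a^+)^2\mathbf 1\{\text{dies}\}\big\rangle+\frac{C\eta}{N^{58}\sigma^2},\tag{17}$$
where $M=\sum_k(-f_k^2-4f_k\xi_k/\sigma)$.

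**Two likely events.** Given the past and the indices, $\exp(\sigma^2M_j/8)$ has mean one. By Markov's inequality and a union bound, outside an event of probability $J^2e^{-N^2/8}$,
$$\sum_{j=i}^{i'-1}M_j\le N^2/\sigma^2\qquad\text{for all }i<i'\le J.\tag{18}$$

Call step $j$ *dissipative* if $|f_{j,1}|\ge hA^2/N^3$, or if an alive neuron with $|a_j|\ge A$ dies. Suppose that $j<\tau$ and $V_j\ge A^2$. Apply Proposition 11, and in case (i) use that the first index of step $j+1$ is uniform. With conditional probability at least $1/(10n^2)$, one of the steps $j,j+1$ is dissipative or $\tau=j+1$.

Now group the steps in pairs. Outside an event of probability $J(1-1/(10n^2))^{\lfloor N^2/2\rfloor}$, any $N^2$ consecutive steps $j<\tau$ with $V_j\ge A^2$ include a dissipative one. For large $N$, the two exceptional events have total probability at most $e^{-N}$. We exclude them and work on $\Omega$.

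**Summation.** Suppose $V_\tau\ge A^2$. Let $i$ be the smallest time such that $V_j\ge A^2$ for all $j\in[i,\tau]$. Since $V_0<A^2$, we have $i\ge1$, and (8) gives $V_i\le(1+3N\omega)A^2$.

At a dissipative step, the two negative terms of (17) together have size at least
$$\min\Big(\frac{\eta h^2A^4}{BN^6},\,\frac{A^2}{4N}\Big)\ge\frac{\eta}{CN^{50}\sigma^2}.$$
Over $N^2$ steps, the last term of (17) adds up to only $C\eta/(N^{56}\sigma^2)$. Apart from the terms $M_j$, each complete block of $N^2$ steps in $[i,\tau)$ therefore makes a negative contribution. There is at most one incomplete block. By (18) and (5),
$$V_\tau\le(1+3N\omega)A^2+CN^2\eta/\sigma^2\le2A^2.$$

Finally, a neuron alive at time $\tau-1$ has $|a|\le\sqrt{2N}A$, and its weight moves by at most $\omega A$. The other neurons do not move. Hence $\max_\ell|a_{\ell,\tau}|\le NA$, and (G1) holds. ∎

### B.6 Proof of Proposition 8

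Identical neurons remain identical, so we may take $m=1$. Put
$$\lambda=\eta/\sigma^4,\qquad L=\log(1/\sigma),\qquad J'=\lceil L/(\lambda\sigma^6)\rceil.$$
With probability $1-o(1)$, all noises of the first $J'$ steps lie in $[-L,L]$. We condition on this event, under which the noises are independent truncated Gaussians.

Use the coordinates $\rho=-\sigma^2a$ and $t=(y_n+b)/\sigma$, which start at $\rho_0=\sigma^{3/2}$ and $t=1$. Let $\rho_*\le1/10$ be a small absolute constant. Let $\zeta$ be the minimum of $J'$ and the exit time from the region
$$t\ge0,\qquad\rho_0/2\le\rho<\rho_*,\qquad\rho t^2\le1/8.$$
In this region $\sigma(t+L)=o(1)$, so only samples around $y_n$ activate the neuron. With $R_l=\xi_l-\rho(t+\xi_l)_+$, the update (2) becomes
$$t^+-t=\frac{2\lambda\rho}B\sum_{l:I_l=n}R_l\mathbf 1\{t+\xi_l>0\},\qquad\rho^+-\rho=\frac{2\lambda\sigma^6}B\sum_{l:I_l=n}R_l(t+\xi_l)_+.$$
Thus $|t^+-t|\le C\lambda\rho L$ and $|\rho^+-\rho|\le C\lambda\sigma^6L^2\rho^{-1/2}=o(\lambda\rho^3)$.

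By symmetry of the noise, $\mathbb E[\xi(t+\xi)_+]\ge\mathbb E[\xi^2]/2\ge0.49$. Also, $\rho\,\mathbb E[(t+\xi)_+^2]\le\rho(1+t^2)\le0.225$. Hence
$$\mathbb E_j[\rho^+-\rho]\ge\frac{\lambda\sigma^6}{2n},\qquad\mathbb E_j[t^+-t]=\frac{2\lambda\rho}n\Big(\mathbb E[\xi\mathbf 1\{\xi>-t\}]-\rho\,\mathbb E[(t+\xi)_+]\Big).\tag{19}$$

For $t\in[0,1]$, the last bracket is at least $0.24-2\rho_*\ge0.04$. If instead $\rho t^2\ge1/16$, then $t\ge1/(4\sqrt{\rho_*})$. For small $\rho_*$, this gives $\mathbb E[\xi\mathbf 1\{\xi>-t\}]\le e^{-t^2/2}\le1/(32t)\le\rho t/2$, so the bracket is at most $-\rho t/2$. Finally, the increment of $\rho t^2$ equals $2\rho t(t^+-t)+o(\lambda\rho^2)$. We obtain the following bounds.

| Process | Strip | Bound $\delta$ on increments in the strip | Upper bound on the drift in the strip |
|---|---|---|---|
| $-t$ | $[-1,0]$ | $C\lambda\rho L$ | $-\lambda\rho/C$ |
| $-\rho/\rho_0$ | $[-1,-1/2]$ | $C\lambda\sigma^6L^2\rho_0^{-3/2}$ | $-\lambda\sigma^6/(C\rho_0)$ |
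| $\rho t^2$ | $[1/16,1/8]$ | $C\lambda\rho^{3/2}L$ | $-\lambda\rho^2/C$ |

Each process starts at or below the bottom of its strip and has increments $o(1)$ before $\zeta$. In each row the drift is at most $-\lambda^{-1/2}\delta^2$ for small $\sigma$. Since $\lambda^{-1/2}$ is a positive power of $1/\sigma$, Lemma 13 shows that, with probability $1-o(1)$, none of the three processes exceeds the top of its strip by time $\zeta$.

By (19) and optional stopping, $\mathbb E\zeta\le2n/(\lambda\sigma^6)$, so $\mathbb P(\zeta=J')\le2n/L$. Therefore, with probability $1-o(1)$, at time $\zeta$ we have $\rho\in[\rho_*,\rho_*+o(1)]$, $t\ge0$ and $\rho t^2\le1/8$. By (9), the $n$-th expectation in (1) is then at most
$$\sigma^{-2}\big(1+\rho^2(1+t^2)-\rho\big)\le\sigma^{-2}(1-3\rho_*/4).$$
Each other expectation is at most $\sigma^{-2}+o(1)$, because $s'\le0$ and $s$ vanishes to the left of $y_n-o(1)$. Averaging proves the claim. ∎

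### B.7 Proof of Theorem 9

Use wide zones, and set $N=\sigma^{-\varepsilon/4}$, $\Lambda=\sigma^{-3+\varepsilon}$ and $Q=\sigma^{-2+\varepsilon/2}$. Let $Q_j=\langle|a_j|\mathbf 1\{b_j\in Z\}\rangle$.

Suppose that $\mathcal R_n(\theta_j)\le\Lambda$ and $Q_j\le Q$. On $\mathcal I$, dead neurons vanish and neurons above their zone are affine. Thus $s_j$ is the sum of an affine function and a $Q$-Lipschitz function on $\mathcal I$.

Each expectation in (1) is at most $n\Lambda$. So within distance $\sigma$ of each $y_i$ there is a point where $|s_j|\le\sqrt{2n\Lambda}+1/\sigma\le C\sqrt\Lambda$. Comparing these points for $i=1$ and $i=n$ bounds the slope of the affine part by $Q+C\sqrt\Lambda\le2Q$. Hence $s_j$ is $3Q$-Lipschitz on $\mathcal I$, and every tame step satisfies
$$\sum_k|u_k|\le C\eta\big(\sqrt\Lambda+Q\sigma N+N/\sigma\big)\le\bar u:=C\eta\sqrt\Lambda.$$

Let $\tau$ be the first $j$ such that $j=J$, or step $j-1$ is not tame, or $\mathcal R_n(\theta_j)>\Lambda$, or $Q_j>Q$. Since $3Q\le1/(2\sigma^2)$, Proposition 3 applies. Averaging its conclusion over the neurons gives
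$$\mathbb E\Big[\mathbf 1_\Omega\max_{j\le\tau}Q_j\Big]\le\frac1\sigma+CN\Big(\frac\sigma\eta+\eta\sigma\Lambda+\eta\sqrt\Lambda\Big)\le C\sigma^{-2+3\varepsilon/4}.$$
By Markov's inequality, outside an event of probability $C\sigma^{\varepsilon/4}+e^{-N}\le\sigma^{\varepsilon/5}$, the event $\Omega$ holds and $Q_j\le Q$ for all $j\le\tau$. Then $\tau=\min(J,j_*)$, and $s_j$ is $3Q$-Lipschitz on $\mathcal I$ for every $j\le J$ with $j<j_*$.

For such $j$, extend $s_j|_{\mathcal I}$ by constants to a $3Q$-Lipschitz function $\tilde s$, which is bounded by $C\sigma^{-2}$. The event $|\xi|>N$ contributes at most $1$ to $\mathcal R_n(\tilde s)$, so $\mathcal R_n(\theta_j)\ge\mathcal R_n(\tilde s)-1$. By Lemma 2, the excess risk is at least $\sigma^{-2}-6Q-2\ge\sigma^{-2}-7Q$. ∎

### B.8 Proof of Corollary 10

For $t_0\le1/2$, we have $\mu_k\ge1/2$ and $t_k\le\sigma_k^2\le2t_k$. Apply Theorem 7 at level $k$ with $N_k=\lfloor\sigma_k^{-\varepsilon/1000}\rfloor$. The failure probabilities sum to at most $C_{\varepsilon,r}t_0^{\varepsilon/2000}$.

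When no failure occurs, each $s^{(k)}$ is $t_k^{-1+\varepsilon/4}$-Lipschitz. The map $x\mapsto x+rt_k(x+2s^{(k)}(x))$ then has slope at least $1-2rt_k^{\varepsilon/4}>0$. It multiplies the supremum of a density by at most the inverse of this number. Adding independent noise does not increase the supremum. For small $t_0$, we have $\prod_k(1-2rt_k^{\varepsilon/4})\ge1/2$, and the result follows. ∎

## C Technical lemmas

**Lemma 12.** *Let $\xi\sim\mathcal N(0,1)$ and $N\ge1$. For every half-line $H$ and every Borel set $E\subset H\cap[-N,N]$ of length $|E|$,*
$$\mathbb P(\xi\in E)\le2N|E|\,\mathbb P(\xi\in H).$$

*Proof.* By symmetry, assume that $H$ is unbounded above. Let $\psi$ be the density of $\xi$. The hazard rate $\psi(x)/\mathbb P(\xi\ge x)$ is increasing, and it is at most $x+1/x$ for $x>0$ (Gordon, 1941). For $x\in E$, we thus have $\psi(x)\le2N\,\mathbb P(\xi\ge x)\le2N\,\mathbb P(\xi\in H)$. Integrate over $E$. ∎

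The last lemma is a drift estimate in the manner of Hajek (1982).

**Lemma 13.** *Let $(X_j)$ be adapted with $X_0\le x$, let $\zeta\le J'$ be a stopping time, and let $w,\gamma>0$. Suppose that $|X_{j+1}-X_j|\le w/2$ for $j<\zeta$. Suppose also that, whenever $j<\zeta$ and $X_j\in[x,x+w]$,*
$$|X_{j+1}-X_j|\le\delta_j\qquad\text{and}\qquad\mathbb E_j[X_{j+1}-X_j]\le-\gamma\delta_j^2,$$
*where $\delta_j$ is known at time $j$. Then $\mathbb P(\max_{j\le\zeta}X_j>x+w)\le J'e^{-\gamma w}$.*

*Proof.* Inside the strip and before $\zeta$, Hoeffding's lemma gives
$$\mathbb E_j\big[e^{2\gamma(X_{j+1}-X_j)}\big]\le e^{-2\gamma^2\delta_j^2+2\gamma^2\delta_j^2}=1.$$
To exceed $x+w$, the process must lie in $[x,x+w/2]$ at some time $i<J'$ and then remain in the strip until it leaves through the top. For fixed $i$, optional stopping bounds the probability of this event by $e^{-\gamma w}$. A union bound over $i$ concludes. ∎
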